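\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defn}{Definition}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Q}{\mathsf{Q}}

\title{The Price of Forgetting under\\ Multiplicative Observation Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An unstable scalar linear system is observed through i.i.d.\ multiplicative noise with bounded density and finite variance. Ding, Peres, Ranade and Zhai showed that memory is useless to a linear controller for this system, and that for Gaussian noise a non-linear controller with one step of memory beats every linear one. We determine how much more can be gained, in the worst case over the noise law, by remembering further into the past.

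Let $a_k$ be the supremum of the growth factors that can be stabilized in the second-moment sense by a time-varying controller that sees only its last $k$ observations. We prove that $a_k\ge a_\infty^{1-1/k}$ for every $k\ge2$. In particular, unlimited memory can at most square the growth factor that one step of memory tolerates. The controller achieves this by storing its memory in the plant. We then construct noise laws which show that the exponent $1-1/k$ cannot be improved for any $k$. Both results also hold for tightness.
\end{abstract}

\section{Introduction}

This paper asks how much memory is needed to stabilize the system $\mathcal S_a$ given by
\begin{equation}\label{eq:system}
X_{n+1}=aX_n-U_n,\qquad Y_n=Z_nX_n,\qquad X_0\sim\mathcal N(0,1).
\end{equation}
Here $a\ge1$ is the growth factor, and the $Z_n$ are independent copies of a random variable $Z$, independent of $X_0$. The controller knows the law of $Z$ but not the values $Z_n$. It has \emph{window $k$} if $U_n$ is a function of $n$ and $Y_{n-k+1},\dots,Y_n$. Thus $k=1$ means no memory, $k=2$ means one step of memory, and $k=\infty$ means no restriction. We write $a_k$ for the supremum of the growth factors for which a controller with window $k$ can keep $\E X_n^2$ bounded. The corresponding supremum for tightness is $\bar a_k$.

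The system was studied by Ding, Peres, Ranade and Zhai~\cite{DPRZ}. They proved that $\bar a_\infty<\infty$ for a class of regular noise densities. When $Z$ has mean $1$ and variance $\sigma^2$, they showed that the second-moment threshold for linear controllers is $\sqrt{1+\sigma^{-2}}$, with or without memory. For Gaussian noise they beat this threshold with a non-linear controller of window $2$. When $\sigma=1$, their controller raises it from $\sqrt2$ to $\sqrt2+1.6\times10^{-3}$.

How much further can longer windows go? Our first theorem gives a limit that does not depend on the noise law.

\begin{thm}\label{thm:ach}
Suppose that $Z$ has a bounded density and a finite second moment. Then for every integer $k\ge2$,
\[
a_k\ge a_\infty^{\,1-1/k}\qquad\text{and}\qquad \bar a_k\ge \bar a_\infty^{\,1-1/k}.
\]
In particular, $a_2\le a_\infty\le a_2^2$.
\end{thm}

The hypotheses are the standing assumptions of~\cite{DPRZ}, and they cover Gaussian noise with any mean. Our second theorem is a matching impossibility result, in which one noise law serves for all windows.

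\begin{thm}\label{thm:conv}
For every $\epsilon\in(0,1)$ there is a noise law with mean $1$, bounded density and compact support in $(0,\infty)$ such that $1/\epsilon<a_\infty<\infty$ and the following holds for every $1\le k\le\infty$. If
\[
a>a_\infty^{\,1-1/k+\epsilon},
\]
then under every controller with window $k$, the state of $\mathcal S_a$ satisfies $\Prob(|X_n|\le R)\to0$ exponentially fast for each $R<\infty$.
\end{thm}

Together, the two theorems give the exact worst-case price of a finite window:
\begin{equation}\label{eq:price}
\inf_Z\frac{\log a_k}{\log a_\infty}=\inf_Z\frac{\log \bar a_k}{\log \bar a_\infty}=1-\frac1k\qquad(k\ge1).
\end{equation}
Each infimum is over the laws with bounded density and finite second moment for which the denominator is positive and finite. For the noise of Thm.~\ref{thm:conv}, memoryless controllers tolerate at most $a_\infty^\epsilon$, even if they are non-linear and time-varying, while one step of memory tolerates every $a<a_\infty^{1/2}$. Taking $\epsilon$ small also gives, for any $k$, a noise law with $a_1<a_2<\dots<a_k$ and with all the consecutive ratios as large as we like.

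\subsection{Model motivation}

An unrestricted controller can track the conditional density of the state. Under multiplicative noise this density gains a new factor with each observation, and it generally has no short description. Controllers that use only a few recent observations are the natural substitute, and the non-linear schemes of~\cite{DPRZ} and the learned schemes of~\cite{SWR} are of this kind. As in those papers, we let the control rule depend on time. Equation~\eqref{eq:price} says how much a search within this class can miss.

\subsection{Proof approach}

For Thm.~\ref{thm:ach}, we first replace a near-optimal controller by a finite automaton. A controller with window $k$ runs this automaton for $k-1$ steps. It then adds to the state a very large number, called a \emph{tag}, whose order of magnitude encodes the automaton's register. The next observation reveals that order of magnitude, so the register can be recovered and the tag subtracted. One step in $k$ is lost. The difficulty is that a misread tag is costly, and for Gaussian noise the cost in second moment far outweighs the small probability of the error. We deal with this by verifying each reading and by periodically removing stray tags.

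For Thm.~\ref{thm:conv}, we design a noise for which each observation reveals a fresh random Cantor-like set containing $\log|X_n|$. Many such sets must be intersected before they locate the state. A controller with a short window can save them only in the plant, and to do so it must make the state so large that the next observation is wasted. To prove this for all controllers, we work backwards in time. We view the probability of success as a function of the current state, and bound how much of its integral can lie in an interval of a given length.

\subsection{Related work}

The closest work is~\cite{DPRZ}. Its impossibility theorem does not distinguish between windows, and for non-linear memoryless controllers it gives an additional bound on a single step. Subramanian, Won and Ranade~\cite{SWR} trained neural-network controllers with short windows. Won~\cite{Won} analyzed a controller based on the maximum a posteriori estimate, and Xu and Ranade~\cite{XR} considered noise with unknown parameters. The analogous thresholds for multiplicative actuation noise were computed by Ranade and Sahai~\cite{RS}. Finite windows are known to be nearly optimal for partially observed Markov decision processes under filter stability assumptions~\cite{KY}. We know of no earlier bound on $a_\infty$ in terms of $a_k$.

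Several of our tools have precedents. Signalling through the plant goes back to Witsenhausen~\cite{Wit}. Sahai and Mitter~\cite{SM} let a controller send messages by displacing the state and then undoing the displacement, and the environment is used as external memory in~\cite{PMK}. That orders of magnitude survive multiplicative noise is a guiding observation of~\cite{DPRZ}. Our example is in the spirit of the memory lower bounds of Shamir~\cite{Sha} and Raz~\cite{Raz}, where samples are useful in bulk but hard to summarize. Lemma~\ref{lem:conc} is an elementary finite version of the uniform intersection estimates for fractal percolation due to Shmerkin and Suomala~\cite{SS}.

\section{Problem statement}

Throughout, $Z$ has a bounded density and $\E Z^2<\infty$. In particular, $\Prob(|Z|\le t)=O(t)$ and $\Prob(|Z|\ge1/t)=O(t^2)$ as $t\to0$.

\begin{defn}
A controller has \textbf{window} $k\in\{1,2,\dots,\infty\}$ if $U_n=h_n(Y_{n-k+1},\dots,Y_n)$ for Borel functions $h_n$, where $Y_i=0$ for $i<0$.
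\end{defn}

Such a controller has no other memory. In particular, it keeps no record of its earlier controls.

\begin{defn}
The \textbf{second-moment threshold} $a_k$ is the supremum of the $a\ge1$ for which some controller with window $k$ achieves $\sup_n\E X_n^2<\infty$ in $\mathcal S_a$. The \textbf{tightness threshold} $\bar a_k$ is defined in the same way, with the requirement that the sequence $(X_n)$ be tight.
\end{defn}

Clearly $1\le a_k\le\bar a_k$. As in~\cite{DPRZ}, we remove the growth factor by a time-dependent change of units, which preserves windows. This gives the system $\mathcal S$:
\[
X_{n+1}=X_n-U_n,\qquad Y_n=Z_nX_n.
\]
From now on $X_n$ is the state of $\mathcal S$, and the state of $\mathcal S_a$ is $a^nX_n$. To \emph{add} $v$ to the state means to include the term $-v$ in the control. We write $\Prob_x$ and $\E_x$ when the initial state is the number $x$.

\section{Finite-state schemes}

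This section shows that finitely many internal states suffice to approach $a_\infty$ and $\bar a_\infty$, uniformly in the initial state.

\begin{defn}
Let $K\ge1$. An \textbf{$(N,M,K)$-automaton} is a controller that runs for $N$ steps and has a register $m_i\in\{0,\dots,M-1\}$, with $m_0=0$ and $(m_{i+1},U_i)=\psi_i(m_i,Y_i)$. We require $|U_i|\le K|Y_i|$ for every value of the register. The maps $\psi_i$ may be random, independently of the initial state and the noise.
\end{defn}

\begin{prop}\label{prop:auto}
If $1<\alpha<a_\infty$, then some automaton satisfies
\begin{equation}\label{eq:auto}
\E_x|X_N|^p\le\alpha^{-pN}|x|^p\qquad\text{for all }x\in\mathbb R
\end{equation}
with $p=2$. If $1<\alpha<\bar a_\infty$, the same holds for some $p\in(0,2]$.
\end{prop}

We begin with an approximation lemma. An $n$-step controller is described by functions $s_1,\dots,s_n$ such that $X_i=X_0-s_i(Y_0,\dots,Y_{i-1})$. Call it \emph{quantized} if there is a map $\chi$ with finite range such that each $s_i$ depends only on $\chi(Y_0),\dots,\chi(Y_{i-1})$.

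\begin{lem}\label{lem:quant}
Let $X_0$ be uniform on $[-2,2]$. The final state of any $n$-step controller with $|s_n|\le2$ is a limit in law of the final states of quantized controllers with $|s_n|\le2$.
\end{lem}

\begin{proof}
Choose step functions $s_i^{(l)}$ on finite grids that converge to $s_i$ Lebesgue-a.e., with $|s_n^{(l)}|\le2$. Let $P_i$ and $P_i^{(l)}$ be the laws of $(X_0,Y_0,\dots,Y_{i-1})$ under the original and the approximating controllers, and let $\mathcal L(x)$ be the law of $Zx$. By induction $P_i$ has a density, so $X_i\ne0$ almost surely. In total variation,
\[
\|P^{(l)}_{i+1}-P_{i+1}\|\le\|P^{(l)}_i-P_i\|+\int\|\mathcal L(x-s_i^{(l)})-\mathcal L(x-s_i)\|\,dP_i .
\]
Dilation is continuous in $L^1$, so $\mathcal L$ is continuous away from $0$, and the integral tends to $0$. Hence $P_n^{(l)}\to P_n$ in total variation. Since also $s_n^{(l)}\to s_n$ holds $P_n$-a.e., the lemma follows.
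\end{proof}

\begin{proof}[Proof of Prop.~\ref{prop:auto}]
Choose $\gamma>1$ and $\alpha_1>\alpha\gamma$, with $\alpha_1$ below the relevant threshold. Some controller achieves
\begin{equation}\label{eq:start}
\E X_n^2=O(\alpha_1^{-2n}),\qquad\text{respectively}\qquad\Prob(|X_n|\ge\alpha_1^{-n})\to0 .
\end{equation}
This remains true for $X_0$ uniform on $[-2,2]$, because that density is at most a multiple of the Gaussian density. Truncating $s_n$ to $[-2,2]$ can then only reduce $|X_n|$. By Lemma~\ref{lem:quant}, there are quantized $n$-step controllers $\mathcal C_n$ with $|s_n|\le2$ that satisfy~\eqref{eq:start} for this uniform initial state.

\emph{Step 1: an unknown scale.} Fix $n_0$ with $\gamma^{n_0}\ge\alpha_1^2$, and start from $x\ne0$. Make $n_0$ observations of $x$, and let $r$ be the least power of two that is at least $\gamma^n\max_{i<n_0}|Y_i|$. Add $rD$ to the state, where $D$ is uniform on $[-1,1]$. Then run $\mathcal C_n$ in units of $r$. This takes $N=n_0+n$ steps. With $\zeta=\max_{i<n_0}|Z_i|$, we have
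\[
r\le2\gamma^n\zeta|x|,\qquad \Prob_x(r<|x|)=O(\alpha_1^{-2n}),\qquad |X_N|\le|x|+3r .
\]
Given the first $n_0$ observations, and provided $r\ge|x|$, the density of $x/r+D$ is at most twice the uniform density on $[-2,2]$. In the second-moment case it follows that
\[
\E_x(X_N/x)^2\le O(\alpha_1^{-2n})\,\E_x(r/x)^2+16\,\Prob_x(r<|x|)=O\big((\gamma/\alpha_1)^{2n}\big).
\]
In the tightness case, $|X_N|\le r\alpha_1^{-n}$ outside an event of probability $o(1)$, and $|X_N/x|^{1/n}\le\gamma(1+6\zeta)$ always. Therefore
\[
\limsup_{n\to\infty}\,\sup_{x\ne0}\E_x|X_N/x|^{1/n}\le\gamma/\alpha_1<1/\alpha .
\]
In both cases we can fix a large $n$ such that, with $p=2$ or $p=1/n$ respectively,
\begin{equation}\label{eq:strict}
\sup_{x\ne0}\E_x|X_N/x|^p<\alpha^{-pN}.
\end{equation}

\emph{Step 2: a bounded range of scales.} Let $r_0$ be the least power of two that is at least $|Y_0|$. Along the trajectory of Step 1, put $\Delta=\max_{i<N}|\log_2(|Y_i|/r_0)|$. For $i\ge n_0$ we have $X_i/r=x/r+D-s$, where $s$ lies in a fixed finite set. So $\Prob_x(|X_i|\le tr)=O(t)$ and $|X_i|/r\le1/\zeta+O(1)$. It follows that $\Delta$ is tight, uniformly in $x$.

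Modify the controller so that it stops acting at the first $i$ with $|\log_2(|Y_i|/r_0)|>H$. Nothing changes if $\Delta\le H$. In every case the final state is at most $(1+C\zeta)|x|$ in absolute value, with $C$ independent of $H$. Since $\E\zeta^2<\infty$, we can fix $H\ge1$ so large that~\eqref{eq:strict} still holds.

\emph{Step 3: a finite register.} Take an integer $B>2H$. The register holds a flag that records whether the controller has stopped, the residue of $\log_2r_0$ modulo $B$, and those of the following data that have been observed so far:
\[
\lceil\log_2(\gamma^n|Y_i|/r_0)\rceil\quad(i<n_0),\qquad\chi(Y_i/r)\quad(i\ge n_0).
\]
Here $\chi$ is the quantizer of $\mathcal C_n$. Until the controller stops, these data take finitely many values. Together with $D$, they determine $r/r_0$ and the controls in units of $r_0$.

At each step the automaton looks for a power of two that has the stored residue and lies within a factor $2^H$ of $|Y_i|$. There is at most one. The automaton uses it as $r_0$, and stops if there is none. Thus $|U_i|\le K|Y_i|$ with $K$ independent of $B$, and so $|X_N|\le|x|\prod_{i<N}(1+K|Z_i|)$. The automaton agrees with the controller of Step 2 when $\Delta<B-H$. Hence~\eqref{eq:strict} holds for it when $B$ is large. For $x=0$ all its controls vanish.
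\end{proof}

\section{Finite-window schemes}

Fix $k\ge2$ and an $(N,M,K)$-automaton satisfying~\eqref{eq:auto}, where $k-1$ divides $N$. Put $G=40M$, and let $\Lambda$ be a large number. In this section, asymptotic notation refers to $\Lambda\to\infty$ with the other parameters fixed, and it is uniform in the initial state.

A \emph{tag} is a number $\Lambda^j$ with $j\in\mathbb Z$. Write $j=G+Ms+m$ with $0\le m<M$. We call $m$ the \emph{content} of the tag and $\Lambda^{Ms}$ its \emph{tolerance}. The following lemma lets us remove tags from the state. Its proof is in Section~\ref{sec:deferred}.

\begin{lem}[Clean-up]\label{lem:clean}
There is an integer $N_c$, depending only on $G$, with the following property. For all large $\Lambda$ there is an $N_c$-step controller with window $2$ that takes any initial state $X\in\mathbb R$ to a state $\widetilde X$ satisfying these bounds.
\begin{enumerate}
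\item[(i)] $\E|\widetilde X|^p\le2|X|^p$.
\item[(ii)] If $X$ is within $\delta$ of a sum of at most nine terms of the form $\pm\Lambda^j$, then $\E|\widetilde X|^p\le(\Lambda^2\delta)^p+\Lambda^{-3G}|X|^p$.
\item[(iii)] If $|X-\Lambda^j|\le\delta\le\Lambda^{j-14}$, then $\E|\widetilde X|^p\le2\delta^p+\Lambda^{-3G}|X|^p$.
\end{enumerate}
Its controls satisfy $|U_n|\le C_\Lambda\max(|Y_{n-1}|,|Y_n|)$ for a constant $C_\Lambda$.
\end{lem}

Our controller works in \emph{epochs}. Each epoch has three parts.
\begin{enumerate}
\item \emph{Opening} (one step). Observe $Y_0$. Add the smallest tag that has content $0$ and tolerance at least $\Lambda|Y_0|$.
\item \emph{Rounds} ($N/(k-1)$ rounds of $k$ steps each). At the first step of a round, observe $Y$ and subtract the tag $\Lambda^j$, where $j$ is an integer nearest to $\log_\Lambda|Y|$. Load the content of this tag into the register, and perform the next $k-1$ steps of the automaton. The round is \emph{accepted} if those $k-1$ observations are all at most the tolerance of $\Lambda^j$ in absolute value. In that case the last control also adds the tag with the same tolerance whose content is the new register. Otherwise the last control is changed so that the controls of the round sum to zero.
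\item \emph{Clean-up} ($N_c$ steps). Run the controller of Lemma~\ref{lem:clean}.
\end{enumerate}
An opening or round whose first observation is $0$ does nothing. Each control in a round is determined by the time, the maps $\psi_i$ and the observations of that round. So once the maps are fixed, the controller has window $k$.

Let $x_0\ne0$ be the state at the start of an epoch, and let $X$ be the state after its last round. Consider the noise variables used in the opening and the rounds. Let $\nu$ be the number of them with $|Z_i|\le\Lambda^{-G/2}$, and put
\[
\Pi=\prod_i(1+K|Z_i|),\qquad\Theta=\Lambda^{M(\nu+3)}\,\Pi\,|x_0| .
\]

\begin{lem}\label{lem:path}
For large $\Lambda$, we have $|X|\le\Lambda^G\Theta$, and $X$ is within $\Theta$ of a sum of at most $2\nu+1$ terms of the form $\pm\Lambda^j$. If $\nu=0$, then $X=\Lambda^j+x$, where $\Lambda^j$ is the last tag added and $|x|\le\min(\Pi|x_0|,\Lambda^{j-14})$.
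\end{lem}

\begin{proof}
Rejected rounds do not change the state. Call an accepted round \emph{faulty} if its initial state $X'$ and the tag it subtracts satisfy $|X'-\Lambda^j|>\Lambda^j/2$. The tolerance of $\Lambda^j$ is at most $\Lambda^{j-G}$, so the second noise variable of a faulty round is at most $2\Lambda^{-G}$ in absolute value. Hence there are at most $\nu$ faulty rounds.

At any stage, let $\theta$ be the least power of $\Lambda^M$ that is at least $|x_0|$ and at least every tolerance used so far in the opening or in an accepted round. Between rounds, the state consists of $x_0$, at most $N$ automaton controls of size at most $K\theta$, and at most $2N+1$ signed tags of size at most $\Lambda^{G+M-1}\theta$. So it is $O(\Lambda^{G+M-1}\theta)$.

An accepted round that is not faulty has $\Lambda^j\le2|X'|<\Lambda^{G+M}\theta$, and therefore does not increase $\theta$. A faulty round whose first noise variable is $Z$ has tolerance at most
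\[
\Lambda^{j-G}\le\Lambda^{1/2-G}|ZX'|\le\Lambda^M|Z|\,\theta .
\]
After the opening, $\theta\le\Lambda^{2M}(1+|Z_0|)|x_0|$. Thus the final value of $\theta$ satisfies $\Lambda^M\theta\le\Theta$, and $|X|\le\Lambda^G\Theta$.

With this final $\theta$, call a tag \emph{big} if it is at least $\Lambda^M\theta$. Between rounds the state has the form
\[
\sum_{\Lambda^j\text{ big}}c_j\Lambda^j+O(\Lambda^{M-1}\theta),
\]
where $c_j=O(1)$ is the net number of times that $\Lambda^j$ has been added. Since $M$ divides $G$, two tags with the same tolerance are both big or both not big. Suppose that an accepted round is not faulty and subtracts a big tag $\Lambda^j$. Then $|X'-\Lambda^j|\le\Lambda^j/2$ forces the leading term of the sum to be exactly $\Lambda^j$, so the round does not increase $\sum|c_j|$. A faulty round increases this sum by at most $2$, and the sum is at most $1$ after the opening. This proves the second claim.

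Finally, suppose $\nu=0$, and let $\theta_0$ be the tolerance of the opening tag. Then $|x_0|\le\Lambda^{G/2-1}\theta_0$. We claim that between rounds the state is the last tag added, which has tolerance $\theta_0$, plus a remainder $x$ with
\[
|x|\le|x_0|+KN\theta_0\le\Lambda^{G/2}\theta_0 .
\]
Indeed, if this holds before an accepted round, then that round subtracts the correct tag, because it is not faulty. The automaton then acts on $x$ alone. Each of its steps changes $x$ by at most $K\theta_0$ and multiplies $|x|$ by at most $1+K|Z_i|$. The claim follows by induction, and so does $|x|\le\Pi|x_0|$. Since the tag is at least $\Lambda^G\theta_0$ and $G/2\ge14$, the proof is complete.
\end{proof}

\begin{prop}\label{prop:epoch}
For large $\Lambda$, an epoch takes every state $x_0$ to a state $\widetilde X$ with $\E|\widetilde X|^p\le3\alpha^{-pN}|x_0|^p$.
\end{prop}

\begin{proof}
We may assume $x_0\ne0$. By independence, $\E[\Pi^2;\nu=t]=O(\Lambda^{-Gt/2})$. Since $p\le2$ and $G=40M$,
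\[
\E\big[|\Theta/x_0|^p;\ \nu=t\big]=O(\Lambda^{6M-18Mt}).
\]
We split $\E|\widetilde X/x_0|^p$ according to the value $t$ of $\nu$, and use Lemmas~\ref{lem:clean} and~\ref{lem:path}. For $t\ge5$, part (i) gives a contribution $O(\Lambda^{2G+6M-90M})=o(1)$. For $1\le t\le4$, part (ii) with $\delta=\Theta$ gives $O(\Lambda^{4-12M})=o(1)$. For $t=0$, part (iii) gives
\[
2\,\E\big[|x/x_0|^p;\ \nu=0\big]+O(\Lambda^{6M-G}).
\]

Let $\mathcal G$ be the event that $\Pi\le\Lambda^{1/4}$ and that all the noise variables in $\Pi$ satisfy $|Z_i|\ge\Lambda^{-1/4}$. Its probability tends to $1$. On $\mathcal G$ every tag is read correctly. Every round is also accepted, since the automaton's observations are at most $\Pi|x_0|\le\Lambda^{1/2}|Y_0|$ in absolute value. So on $\mathcal G$ the remainder $x$ is the final state of the automaton started from $x_0$. By~\eqref{eq:auto},
\[
\E\big[|x/x_0|^p;\ \nu=0\big]\le\alpha^{-pN}+\E[\Pi^2;\mathcal G^c]=\alpha^{-pN}+o(1).\qedhere
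\]
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:ach}]
There is nothing to prove if the unrestricted threshold is $1$. Otherwise take $\alpha$, $p$ and an automaton as in Prop.~\ref{prop:auto}, and let $1<a<\alpha^{1-1/k}$. Running independent copies of the automaton in succession preserves~\eqref{eq:auto}, $M$ and $K$, and hence also $N_c$. We may therefore take $N$ to be an arbitrarily large multiple of $k-1$.

An epoch has length $N'=1+kN/(k-1)+N_c$. Choose $N$ such that $3\alpha^{-pN}a^{pN'}<1$. Then choose $\Lambda$ as in Prop.~\ref{prop:epoch}, and run epochs forever with independent maps $\psi_i$.

Within an epoch, each control is bounded by a constant times the sum of the $|Y_i|$ seen so far in that epoch. So the intermediate states are bounded by $|x_0|\prod_i(1+C|Z_i|)$ for some $C$, and this product has a finite second moment. It follows that
\[
\sum_n\E|a^nX_n|^p<\infty .
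\]
By Fubini's theorem, the sum remains finite for almost every realization of the maps. Fixing one realization gives a deterministic controller with window $k$. It keeps $a^nX_n$ tight, and when $p=2$ it keeps the second moment bounded. Letting $\alpha$ and $a$ approach their upper limits proves both inequalities.
\end{proof}

\section{An impossibility result}

Fix an integer $J\ge4$, and put $\mu_k=J(1-1/k)$. In Section~\ref{sec:defs} we define a noise law that depends on $J$ and on a large integer $q$.

\begin{thm}\label{thm:main}
For all sufficiently large $q$, this noise law has the following properties.
\begin{enumerate}
\item[(a)] $a_\infty\ge q^{J-1}$.
\item[(b)] There is a constant $C_{J,q}$ such that, for every $1\le k\le\infty$ and every controller of $\mathcal S$ with window $k$,
\[
\Prob(|X_n|\le\delta)\le C_{J,q}\,q^{(\mu_k+2)n}\,\delta^{1-1/J}\qquad(n\ge0,\ \delta>0).
\]
\end{enumerate}
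\end{thm}

This implies Thm.~\ref{thm:conv}. Take $\delta=Ra^{-n}$. Since $(\mu_k+4)(1-1/J)\ge\mu_k+2$, the bound in (b) decays exponentially when $a>q^{\mu_k+4}$. By (a),
\[
q^{\mu_k+4}\le a_\infty^{\,1-1/k+5/(J-1)} .
\]
It remains to take $J$ and $q$ large, and to divide $Z$ by its mean, which changes no threshold.

\subsection{Definitions}\label{sec:defs}

Below, $C$ denotes constants that depend only on $J$. Put
\[
g=J^5,\qquad b=q^g,\qquad\beta=1/J,\qquad T=J^2,\qquad\rho=q^{-2J^4}.
\]
For $1\le j\le J$, the \emph{cells of level $j$} are the intervals $[ib^{-j},(i+1)b^{-j})$ contained in $[0,1)$. A \emph{key} $\kappa$ declares each cell of each level to be open or closed. Let $\Q$ be the law on keys under which the cells are open independently with probability $1/q$. Put $F_j(\kappa,v)=q$ if $v$ lies in an open cell of level $j$, and $F_j(\kappa,v)=0$ otherwise.

\begin{defn}
Let $(\kappa,V)$ have density $\prod_{j=1}^JF_j(\kappa,v)$ with respect to $\Q\otimes dv$. Label the keys by distinct integers $\iota(\kappa)$, and set
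\[
Z=\exp\big(2\iota(\kappa)+V\big).
\]
\end{defn}

Equivalently, $V$ is uniform on $[0,1)$, the $J$ cells containing $V$ are open, and the other cells are open independently with probability $1/q$. There are finitely many keys, so $Z$ has a bounded density with compact support in $(0,\infty)$.

At a state $x\ne0$, the observation $Y=e^{2\iota(\kappa)}w$ is a function of the pair $o=(\kappa,w)$, where $w=e^Vx$. With respect to $\lambda=\Q\otimes dw/|w|$, this pair has density
\[
L(o,x)=\prod_{j=1}^JL_j(o,x),\qquad L_j(o,x)=F_j\big(\kappa,\log(w/x)\big),
\]
where $L_j(o,x)=0$ unless $w/x\in[1,e)$.

For a function $u\ge0$ on $\mathbb R$ and $0<s\le1$, we use the Morrey norm
\[
\|u\|_s=\sup_I\,|I|^{-s}\int_Iu(x)\,dx,
\]
where $I$ runs over bounded intervals. It is invariant under translations, which are all that a control can do to the state.

\subsection{A scheme with unlimited memory}

\begin{proof}[Proof of Thm.~\ref{thm:main}(a)]
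The controller maintains an interval that surely contains the state. Since $Z$ is bounded and bounded away from $0$, the first observation gives such an interval whose length has a finite second moment. We describe a stage that begins when an interval of length $r$ has been shifted to $[r,2r]$.

Observe the state $x$ a total of $g+1$ times, and let $\xi=\log(x/r)\in[0,\log2]$. We have $\log(Y_i/r)=2\iota(\kappa_i)+V_i+\xi$ with $V_i+\xi\in[0,2)$. So the controller learns each $\kappa_i$ and each $V_i+\xi$. Let
\[
\mathcal D=\{t:\ F_j(\kappa_i,V_i+t)>0\text{ for all }i,j\}\subset(-1,1).
\]
The controller can compute the set $\xi-\mathcal D$, and this set contains $\xi$. We claim that, with $\ell=2Jg$,
\begin{equation}\label{eq:cover}
\Prob\big(\mathcal D\text{ cannot be covered by $\ell$ intervals of length }4b^{-J}\big)\le Cb^{-2J}.
\end{equation}

Condition on the $V_i$, and let $\Gamma=\bigcup_i(b^{-J}\mathbb Z-V_i)$. If $t\in\mathcal D$, then the largest point of $\Gamma$ not exceeding $t$ is also in $\mathcal D$. Put $t_0=0$. If there is no cover, a greedy choice gives points $t_1,\dots,t_\ell\in\mathcal D\cap\Gamma$, each at distance at least $b^{-J}$ from all its predecessors.

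We bound the expected number of such sequences one point at a time. The distance from a new point $t$ to its nearest predecessor lies in $[b^{-j},b^{1-j})$ for some $1\le j\le J$. For a given $j$ there are at most $3\ell(g+1)b^{J-j+1}$ choices of $t\in\Gamma$. For each $i$, the cells of levels $j,\dots,J$ containing $V_i+t$ differ from those used by the predecessors. So the conditional probability that $t\in\mathcal D$ is at most $q^{-(g+1)(J-j+1)}$. Since $b=q^g$, summing over $t$ and $j$ gives at most $C/q$. The expected number of sequences is thus at most $(C/q)^\ell$, which proves~\eqref{eq:cover}.

If a cover exists, the controller has $\ell$ intervals of length at most $8rb^{-J}$, one of which contains $x$. Since $Z>0$, each observation reveals the sign of the state. A binary search among the endpoints finds a correct interval in $\lceil\log_2(2\ell+1)\rceil$ steps. If no cover exists, the controller keeps the old interval. The last control of the stage shifts the resulting interval into position for the next stage.

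We pad each stage to exactly $g+J^3$ steps. During a stage the state is at most $2r$ in absolute value, and the next length $r'$ satisfies $\E[r'^2\mid r]\le Cq^{-2Jg}r^2$. Since $(J-1)(g+J^3)<Jg$, this scheme keeps $q^{2(J-1)n}\E X_n^2$ bounded when $q$ is large.
\end{proof}

\subsection{Preliminary estimates}

The first lemma limits what one observation can do, whatever the controller remembers.

\begin{lem}\label{lem:one}
Let $u_o(x)\ge0$ be jointly measurable, and let $u(x)=\int L(o,x)u_o(x)\,d\lambda(o)$. Then
\[
\|u\|_s\le\frac{13q^J}{s}\,\sup_o\|u_o\|_s\qquad(0<s\le1).
\]
\end{lem}

\begin{proof}
Let $I$ be an interval of length $r$. The function $L(o,\cdot)$ is at most $q^J$, and it vanishes outside the interval $R_w=\{x:w/x\in[1,e)\}$, whose length is at most $|w|$. Hence
\[
\int_Iu\le q^J\sup_o\|u_o\|_s\int|I\cap R_w|^s\,\frac{dw}{|w|}.
\]
The range $|w|\le2er$ contributes at most $2(2er)^s/s\le11r^s/s$ to the last integral. If $R_w$ meets $I$ for some $|w|>2er$, then the points of $I$ have the same sign and are within a factor $2$ of each other. In that case the $w$ for which $R_w$ meets $I$ have $dw/|w|$-measure at most $1+\log2$, and they contribute at most $2r^s$.
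\end{proof}

Next we consider states $c+z$ with $z\in B=[-\frac12,\frac12]$. Let $j(c)$ be the largest $j\in\{0,\dots,J\}$ with $b^j\le|c|+1$. The levels up to $j(c)$ are too coarse to say much about $z$. Call $c$ \emph{far} if $j(c)=J$, and \emph{near} otherwise. Define
\begin{align*}
\Omega(c)&=\{w:\ w/(c+z)\in[1,e)\text{ for some }z\in B\text{ with }|c+z|\ge\rho\},\\
H(o,c)&=\one\{w\in\Omega(c)\}\,\sup_{z\in B}\prod_{j\le j(c)}L_j(o,c+z).
\end{align*}
For $z\in B$ with $|c+z|\ge\rho$, the bound $L_j\le q$ gives
\begin{align}
L(o,c+z)&\le q^{J\one\{c\text{ near}\}}\,H(o,c),\label{eq:env1}\\
L(o,c+z)&\le q\,H(o,c)\prod_{j\ge j(c)+2}L_j(o,c+z).\label{eq:env2}
\end{align}

\begin{lem}\label{lem:env}
For every $c$, both $\int_{\Omega(c)}dw/|w|$ and $\int H(o,c)\,d\lambda(o)$ are at most $C\log q$.
\end{lem}

\begin{proof}
If $|c|\le1$, then $\rho\le|w|\le5$ on $\Omega(c)$. If $|c|>1$, the first integral is at most $1+\log3$. This proves the first bound, and also the second when $j(c)=0$.

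If $j(c)\ge1$, then $\log|c+z|$ ranges over an interval of length at most $1/(|c|-\frac12)\le2b^{-j(c)}$. For fixed $w$, the values $\log(w/(c+z))$ therefore meet at most three cells of level $j(c)$. The product in the definition of $H$ is constant on each of these cells and has $\Q$-mean $1$ there. So its supremum has $\Q$-mean at most $3$.
\end{proof}

The last lemma says that the fine levels of a few keys average out against a fixed function. This holds even when the translations are chosen after the keys have been seen. The proof is in Section~\ref{sec:deferred}.

\begin{lem}\label{lem:conc}
Let $q$ be large in terms of $J$, let $t\le T$, and let $u\ge0$ have finite norm $\|u\|_\beta$. Outside a set of key sequences $(\kappa_0,\dots,\kappa_{t-1})$ of $\Q^t$-measure at most $e^{-\sqrt q}$, we have
\begin{equation}\label{eq:conc}
\int_{c+B}\ \prod_{(i,j)\in P}L_j\big((\kappa_i,w_i),x+d_i\big)\,u(x)\,dx\le3\|u\|_\beta
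\end{equation}
simultaneously for all $P\subset\{0,\dots,t-1\}\times\{1,\dots,J\}$, all $|c|\le b^J$, and all $d_i,w_i$ such that $|d_i|\le2b^J$ and $|w_i|\le3b^{j-1}$ whenever $(i,j)\in P$.
\end{lem}

\subsection{Proof of the impossibility bound}

Fix a controller with window $k$, a final time $n_*$ and $\delta>0$. Call the event $|X_{n_*}|\le\delta$ \emph{success}. Let $u_n(x,\mathbf y)$ be the probability of success when the system is started at time $n$ from state $x$, with $\mathbf y$ as the previous $k-1$ observations. Put
\[
A_n=\sup_{\mathbf y}\|u_n(\cdot,\mathbf y)\|_\beta .
\]
Lemma~\ref{lem:one} and translation invariance give
\begin{equation}\label{eq:crude}
A_{n_*}=(2\delta)^{1-\beta},\qquad A_n\le13Jq^JA_{n+1}.
\end{equation}
For short windows we can do better by taking several steps at once.

\begin{lem}\label{lem:key}
Let $q$ be large in terms of $J$. If $k\le J$ and $n+T\le n_*$, then
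\[
A_n\le\max_{J\le t\le T}q^{(\mu_k+2)t}A_{n+t}.
\]
\end{lem}

\begin{proof}
Relabel time so that $n=0$. Fix the initial window $\mathbf y$ and an interval $I$. We must bound $|I|^{-\beta}\int_Iu_0(x,\mathbf y)\,dx$. A change of units multiplies this quantity and all the $A_t$ by the same factor, so we may assume that $I=c_0+B$.

Starting from $c_0+z$, the state at time $i$ is $c_i+z$, where $c_i$ is $c_0$ minus the sum of the earlier controls. Thus $c_i$ is a function of $o_0,\dots,o_{i-1}$ alone. Let $\tau$ be the least $t\in[J,T]$ such that $c_{t-k+1},\dots,c_t$ are all near, with $\tau=\infty$ if there is no such $t$. We cover the success event by three kinds of events, and bound the integral over $z\in B$ of the probability of each.

\emph{Case 1: success, and $|X_i|<\rho$ for some $i<T$.} The function $\one_{(-\rho,\rho)}u_i(\cdot,\mathbf y')$ has $\|\cdot\|_{\beta/2}$-norm at most $(2\rho)^{\beta/2}A_i$, for every window $\mathbf y'$. Apply Lemma~\ref{lem:one} $i$ times with $s=\beta/2$, and then use~\eqref{eq:crude}. Since $\rho^{\beta/2}=q^{-JT}$, the total contribution of this case is at most
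\[
T(26Jq^J)^T(2\rho)^{\beta/2}A_T\le CA_T .
\]

\emph{Case 2: success, $\tau=\infty$, and $|X_i|\ge\rho$ for all $i<T$.} The blocks of $k$ indices ending at $J,J+k,J+2k,\dots$, up to $T-1$, are disjoint, and each contains an $i$ with $c_i$ far. So at least $(T-J)/k$ of $c_0,\dots,c_{T-1}$ are far, and at most $T(1-1/k)+J$ of them are near. By~\eqref{eq:env1} and $T=J^2$,
\[
\prod_{i<T}L(o_i,c_i+z)\le q^{(\mu_k+1)T}\prod_{i<T}H(o_i,c_i).
\]
The right side does not depend on $z$. For fixed observations, the integral over $z$ of the conditional success probability at time $T$ is at most $A_T$. Now integrate over $o_{T-1},\dots,o_0$, in that order, using Lemma~\ref{lem:env}. The contribution is at most
\[
(C\log q)^Tq^{(\mu_k+1)T}A_T .
\]

\emph{Case 3: success, $\tau=t$, and $|X_i|\ge\rho$ for all $i<t$.} Put $t'=t-k+1$. For $t'\le i<t$ the point $c_i$ is near, so
\[
L(o_i,c_i+z)\le q^J\,\one\{\rho\le|w_i|\le3b^J\}.
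\]
These $k-1$ bounds depend neither on $z$ nor on the earlier observations. The integral of their product is at most $(Cq^J\log q)^{k-1}$.

Fix $o_{t'},\dots,o_{t-1}$. They determine the window $\mathbf y'$ at time $t$, and hence the function $u=u_t(\cdot,\mathbf y')$. This is where we use the finite window: the earlier observations affect the future only through the translation $c_t$. By~\eqref{eq:env2}, it remains to bound
\begin{equation}\label{eq:remain}
\int\one\{\tau=t\}\,q^{t'}\prod_{i<t'}H(o_i,c_i)\;\Psi\;d\lambda(o_0)\cdots d\lambda(o_{t'-1}),
\end{equation}
where
\[
\Psi=\int_{c_t+B}\ \prod_{i<t'}\ \prod_{j\ge j(c_i)+2}L_j(o_i,x+c_i-c_t)\,u(x)\,dx .
\]
Suppose that the integrand in~\eqref{eq:remain} is not zero. Then $|c_t|\le b^J$. If the pair $(i,j)$ occurs in $\Psi$, then $c_i$ is near, so $|c_i-c_t|\le2b^J$. Moreover $w_i\in\Omega(c_i)$, so
\[
|w_i|\le3(|c_i|+1)\le3b^{j(c_i)+1}\le3b^{j-1}.
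\]
By Lemma~\ref{lem:conc}, $\Psi\le3A_t$ unless the keys lie in an exceptional set determined by $u$. By Lemma~\ref{lem:env}, the keys outside this set contribute at most $3(Cq\log q)^{t'}A_t$ to~\eqref{eq:remain}.

For exceptional keys, the integrand is at most $q^{(J+1)T}A_t\prod_{i<t'}\one\{w_i\in\Omega(c_i)\}$. Integrate over $w_{t'-1},\dots,w_0$ with the keys fixed, and then over the keys. The result is at most $q^{(J+1)T}(C\log q)^Te^{-\sqrt q}A_t\le A_t$.

The contribution of this case, for a given $t$, is therefore at most
\[
(C\log q)^Tq^{t+J(k-1)}A_t\le(C\log q)^Tq^{kt}A_t\le(C\log q)^Tq^{(\mu_k+1)t}A_t .
\]
Here we used $t\ge J$, and then $k-1\le\mu_k$, which holds because $k\le J$.

Finally, add the three cases and sum over $t$. For large $q$, the constants and the powers of $\log q$ are absorbed by a further factor $q^t$.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:main}(b)]
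If $k\le J$, apply Lemma~\ref{lem:key} until fewer than $T$ steps remain, and then apply~\eqref{eq:crude}. This gives
\[
A_0\le(13Jq^J)^T\,q^{(\mu_k+2)n_*}(2\delta)^{1-\beta}.
\]
If $k>J$, including $k=\infty$, the same bound follows from~\eqref{eq:crude} alone, since then $13Jq^J\le q^{J+1}\le q^{\mu_k+2}$. With $\varphi$ the standard Gaussian density,
\[
\Prob(|X_{n_*}|\le\delta)=\int u_0(x,\mathbf 0)\varphi(x)\,dx\le A_0\sum_{i\in\mathbb Z}\,\sup_{[i,i+1]}\varphi\le2A_0 .\qedhere
\]
\end{proof}

\section{Removing tags and averaging over keys}\label{sec:deferred}

It remains to prove the two deferred lemmas.

\subsection{Proof of Lemma~\ref{lem:clean}}

A \emph{trial} with a non-zero integer coefficient $c$ takes two steps. If the first observation satisfies $\Lambda^{j-1/8}\le|Y|\le\Lambda^{j+1/8}$ for an integer $j$, subtract $c\Lambda^j$. If the second observation then satisfies $|Y'|\le\Lambda^{j-1/2}$, keep this subtraction, and otherwise undo it. If there is no such $j$, do nothing.

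Put $C_1=9$ and $C_{l+1}=C_l+2C_l^2$. The $l$th \emph{sweep} performs one trial for each $c$ with $0<|c|\le C_l$. The controller performs $9+60G$ sweeps. Its running time depends only on $G$, and its controls obey the stated bound. Let $C_*=C_{10+60G}$.

\emph{Growth in one trial.} Let $Z,Z'$ be the noise variables of a trial that takes $X$ to $X'$. If $|X'|>|X|$, then the subtraction was kept and $|X'|\ge\Lambda^j/2$, so $|Z'|\le2\Lambda^{-1/2}$. Thus in every case
\[
|X'|\le\omega|X|,\qquad\text{where}\quad\omega=1+C_*\Lambda^{1/8}|Z|\,\one\{|Z'|\le2\Lambda^{-1/2}\}.
\]
The factors $\omega$ of different trials are independent. Call a trial \emph{ordinary} if $|Z|$ and $|Z'|$ both lie in $[\Lambda^{-1/10},\Lambda^{1/10}]$. Then
\begin{equation}\label{eq:omega}
\E\,\omega^2=1+O(\Lambda^{-1/4}),\qquad\E[\omega^2;\text{ the trial is not ordinary}]=O(\Lambda^{-1/10}).
\end{equation}
The first estimate proves (i). By both estimates and a union bound, the event that more than $30G$ trials are not ordinary contributes at most $\Lambda^{-3G}|X|^p$ to $\E|\widetilde X|^p$, when $\Lambda$ is large.

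\emph{Proof of (ii).} We may assume $\delta>0$, since the case $\delta=0$ follows by taking a limit. Between trials the state is $x+\sum_jc_j\Lambda^j$, where $x$ is fixed, $|x|\le\delta$, and the $c_j$ are integers. At the start of the $l$th sweep $\sum|c_j|\le C_l$, and at all times $\sum|c_j|\le C_*$. Call $j$ \emph{high} if $\Lambda^{j-1}\ge\delta$. Let $\tau$ be the first time between trials, including the start and the end, at which $c_j=0$ for all high $j$.

Before $\tau$, the state is $c_j\Lambda^j+O(\Lambda^{j-1})$, where $j$ is the largest index with $c_j\ne0$. An ordinary trial selects this $j$. It sets $c_j$ to zero if $c=c_j$, and otherwise it changes nothing. So a sweep of ordinary trials that starts before $\tau$ clears at least one high coefficient. A trial that is not ordinary creates at most one new non-zero coefficient.

Suppose that at most $30G$ trials are not ordinary. Then at least $9+30G$ sweeps consist of ordinary trials, and at most $9+30G$ coefficients have to be cleared. So $\tau$ is finite. At time $\tau$ we have $|X_\tau|\le(1+C_*\Lambda)\delta$. Applying~\eqref{eq:omega} to the trials after this stopping time gives
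\begin{equation}\label{eq:after}
\E|\widetilde X|^p\le(1+o(1))\,\E[|X_\tau|^p;\tau<\infty]+\Lambda^{-3G}|X|^p,
\end{equation}
and (ii) follows.

\emph{Proof of (iii).} Again assume $\delta>0$. Now the state starts at $x+\Lambda^j$. If $\tau<\infty$, then $X_\tau=x$ unless some trial before $\tau$ selects an index that is not high. Such an index is at most $j-13$.

Track the minimum of $j$ and the indices selected so far. If this minimum is $i$, then before $\tau$ the state is at least $\Lambda^i/2$ in absolute value. So a trial that lowers the minimum by $d\ge1$ has $|Z|\le2\Lambda^{1/8-d}\le\Lambda^{-d/2}$. A total descent of $13$ therefore forces
\[
\prod\max(1,|Z|^{-1/2})\ge\Lambda^3,
\]
where the product is over all trials. This has probability $O(\Lambda^{-3})$, because $\E|Z|^{-1/2}<\infty$. Hence $\E[|X_\tau|^p;\tau<\infty]\le(1+O(\Lambda^{-1}))\delta^p$, and (iii) follows from~\eqref{eq:after}.\qed

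\subsection{Proof of Lemma~\ref{lem:conc}}

We use McDiarmid's inequality~\cite{McD}: if $\Psi$ is a function of finitely many independent variables, and changing the $l$th variable changes $\Psi$ by at most $\Delta_l$, then $\Prob(\Psi>\E\Psi+1)\le\exp(-2/\sum_l\Delta_l^2)$.

We may assume that $\|u\|_\beta=1$. First fix $P$, $c$, the $d_i$ and the $w_i$, and let $\Psi$ be the integral in~\eqref{eq:conc}. Let $\pi$ be the measure $u(x)\,dx$ restricted to $c+B$. Its total mass is at most $1$. For each $x$, the factors in~\eqref{eq:conc} are independent under $\Q^t$ and have mean at most $1$. So $\E\Psi\le1$.

For $(i,j)\in P$, a cell $[v,v+b^{-j})$ corresponds to the interval of values of $x$ with endpoints
\begin{equation}\label{eq:ends}
w_ie^{-v}-d_i\qquad\text{and}\qquad w_ie^{-v-b^{-j}}-d_i .
\end{equation}
For a given pair $(i,j)$ these intervals are disjoint. Each has length at most $|w_i|b^{-j}\le3/b$, and hence $\pi$-mass at most $3b^{-\beta}=3q^{-J^4}$. Since $|P|\le J^3$, opening or closing one cell changes $\Psi$ by at most $q^{J^3}$ times the mass of its interval. Therefore
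\[
\sum_l\Delta_l^2\le J^3q^{2J^3}\cdot3q^{-J^4}\le\frac Cq,\qquad\text{and so}\qquad\Q^t(\Psi>2)\le e^{-q/C}.
\]

Now round $c$, the $d_i$ and the $w_i$ towards zero, to multiples of a number $\eta>0$. This preserves the constraints on the parameters. (If $w_i$ becomes $0$, its intervals become empty.) The endpoints~\eqref{eq:ends} and those of $c+B$ move by at most $2\eta$. So the integrand changes only on $Cb^J$ intervals of length at most $2\eta$, and $\Psi$ changes by at most $Cq^{J^3}b^J\eta^\beta$. This is at most $1$ if $\eta=q^{-C'}$ for a suitable $C'=C'(J)$.

The number of choices of $P$ and of the rounded parameters that occur in $\Psi$ is at most $q^C$. A union bound shows that~\eqref{eq:conc} holds for all parameters outside a set of measure at most $q^Ce^{-q/C}$, which is at most $e^{-\sqrt q}$ for large $q$.\qed

\section{Conclusion}

For noise with bounded density and finite variance, a window of $k$ observations retains at least a fraction $1-1/k$ of the optimal growth exponent, and no larger fraction can be guaranteed. The step from no memory to one step of memory, which is the step taken in~\cite{DPRZ}, already secures half of that exponent.

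The controller of Thm.~\ref{thm:ach} depends on time, relies on exact actuation, and makes very large excursions. We do not know what fraction can be guaranteed with a time-invariant rule. Our results also leave open the value of $a_\infty$ for Gaussian noise, and whether any finite window attains it.

\begin{thebibliography}{99}

\bibitem{DPRZ} J.~Ding, Y.~Peres, G.~Ranade and A.~Zhai. When multiplicative noise stymies control. \emph{Ann. Appl. Probab.}, 29(4):1963--1992, 2019. arXiv:1612.03239.

\bibitem{KY} A.~D. Kara and S.~Y\"uksel. Near optimality of finite memory feedback policies in partially observed Markov decision processes. \emph{J. Mach. Learn. Res.}, 23, 2022.

\bibitem{McD} C.~McDiarmid. On the method of bounded differences. In \emph{Surveys in Combinatorics, 1989}, pages 148--188. Cambridge University Press, 1989.

\bibitem{PMK} L.~Peshkin, N.~Meuleau and L.~P. Kaelbling. Learning policies with external memory. In \emph{International Conference on Machine Learning}, 1999.

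\bibitem{RS} G.~Ranade and A.~Sahai. Control capacity. \emph{IEEE Trans. Inform. Theory}, 65(1):235--254, 2019.

\bibitem{Raz} R.~Raz. Fast learning requires good memory: a time-space lower bound for parity learning. In \emph{IEEE Symposium on Foundations of Computer Science}, 2016.

\bibitem{SM} A.~Sahai and S.~Mitter. The necessity and sufficiency of anytime capacity for stabilization of a linear system over a noisy communication link. Part I: scalar systems. \emph{IEEE Trans. Inform. Theory}, 52(8):3369--3395, 2006.

\bibitem{Sha} O.~Shamir. Fundamental limits of online and distributed algorithms for statistical learning and estimation. In \emph{Advances in Neural Information Processing Systems}, 2014.

\bibitem{SS} P.~Shmerkin and V.~Suomala. Spatially independent martingales, intersections, and applications. \emph{Mem. Amer. Math. Soc.}, 251(1195), 2018. arXiv:1409.6707.

\bibitem{SWR} V.~Subramanian, M.~Won and G.~Ranade. Learning a neural-network controller for a multiplicative observation noise system. In \emph{IEEE International Symposium on Information Theory}, 2020.

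\bibitem{Wit} H.~S. Witsenhausen. A counterexample in stochastic optimum control. \emph{SIAM J. Control}, 6(1):131--147, 1968.

\bibitem{Won} M.~Won. Distributional interpretation of control strategies for a multiplicative observation noise system. Technical Report UCB/EECS-2023-245, University of California, Berkeley, 2023.

\bibitem{XR} E.~Xu and G.~Ranade. Control of dynamical systems with multiplicative observation noise with unknown distribution parameters, 2025. \url{https://hdl.handle.net/2142/130320}.

\end{thebibliography}

\end{document}
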